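# Invisible perturbations of nonlocal diffusion parameters and the sharp regularity threshold for cubic interaction neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether measurements determine the two-point diffusion parameter $\vartheta(x,y)$ of a nonlocal steady diffusion equation in dimension $n\ge2$. The kernel is a fractional kernel truncated to a bounded, convex, symmetric neighborhood, and the parameter is known outside the domain and its interaction layer. For $m<(n+1)/2$, every smooth parameter has arbitrarily small $C^m$ perturbations that leave the Dirichlet-to-Neumann map exactly unchanged. They also escape all sources and observations placed outside an arbitrarily small ball. In particular, these data identify no smooth parameter within the Lipschitz class. For cubic neighborhoods the construction works for all $m<n$, and this is sharp: the Dirichlet-to-Neumann map determines the parameter within the class $W^{n,\infty}$. This regularity is needed only for the shortest and longest interactions; elsewhere the parameter may be merely measurable. For Euclidean neighborhoods and a small ball as domain, the constant parameter has no invisible perturbation that is of class $C^m$, $m>(n+1)/2$, and vanishes beyond the interaction radius.

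## 1 Introduction

Nonlocal models replace derivatives by integrals over a neighborhood of each point. They appear in continuum mechanics [17] and in the description of anomalous diffusion [10]. In computations the neighborhood is usually bounded. The Euclidean ball is the common choice, but cubes and other shapes are also used [8]. Given such a neighborhood $Q$ of the origin and $s\in(0,1)$, let

$$\mathcal Lu(x)=2\,\mathrm{p.v.}\!\int_{\mathbb R^n}\big(u(y)-u(x)\big)\vartheta(x,y)\gamma(x,y)\,dy,\qquad \gamma(x,y)=\frac{1_Q(x-y)}{|x-y|^{n+2s}},\tag{1.1}$$

where the diffusion parameter $\vartheta$ is positive and symmetric. The steady problem on a bounded open set $\Omega$ with interaction layer $\Omega_{\mathcal I}$ is

$$-\mathcal Lu=f\ \text{ in }\Omega,\qquad u=g\ \text{ in }\Omega_{\mathcal I}.\tag{1.2}$$

D'Elia and Gunzburger [7] proposed to estimate $\vartheta$ by minimizing a misfit functional over a bounded subset of $W^{1,\infty}$. They proved that a minimizer exists and studied its finite element approximation. Whether measurements determine $\vartheta$ is a separate question.

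Finitely many states never do. If a smooth function $h$ has small support and is orthogonal to the constants and to those states, then adding a small multiple of $|x-y|^{n+2s}h(x)h(y)$ to $\vartheta$ changes none of them. We therefore allow infinitely many experiments and suppose that some part of $\Omega$ cannot be reached. If none of $\Omega$ can be reached, the data are the Dirichlet-to-Neumann map on $\Omega_{\mathcal I}$. The kernel of this map and the unknown both depend on $2n$ variables.

For operators of infinite range, such problems have been studied intensively since the work of Ghosh, Salo and Uhlmann [11]. Parameters of the form $a(x)a(y)$ are treated in [2, 4], and for bounded measurable $a$ in [18]. Non-separable kernels are compared in [3], under the assumption that they differ by a factor of product form. Analytic coefficients are recovered in [13], and translation-invariant kernels in [15]. On the discrete side, the conductances of a nearest-neighbor lattice are determined by boundary data [5, 9]. None of these works treats an unrestricted two-point parameter in (1.1) with bounded $Q$.

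We show that the answer depends on the regularity of $\vartheta$, and that the Lipschitz class is too large. Put

$$\nu=n\ \text{ if $Q$ is a cube},\qquad \nu=\tfrac{n+1}2\ \text{ otherwise}.\tag{1.3}$$

Throughout, $n\ge2$, and the parameters being compared agree outside $(\Omega\cup\Omega_{\mathcal I})^2$.

1. For $m<\nu$, **every** smooth parameter, including $\vartheta\equiv1$, has arbitrarily small invisible perturbations in $C^m$. They remain invisible when sources and observations are allowed everywhere except in one small ball. Moreover, they can be prescribed: they agree with a small multiple of a given smooth function outside an exceptional set of interactions (Theorem 3.1 and Corollary 3.1).
2. If $Q$ is a cube, the Dirichlet-to-Neumann map determines $\vartheta$ within $W^{n,\infty}=C^{n-1,1}$. Interactions of intermediate length may be merely measurable (Theorem 4.1). Thus uniqueness holds in $C^{n-1,1}$ and fails at every smooth parameter in $C^{n-1,\alpha}$, for each $\alpha<1$.
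3. If $Q$ is the Euclidean ball, the exponent $(n+1)/2$ in Theorem 3.1 cannot be raised. This follows from a uniqueness theorem for the constant parameter on a small ball (Theorem 5.1).

The first result starts from an analogue of Tartar's change of variables [14]. If an invertible operator $I+X$ changes functions only in the inaccessible set, composing the energy with it does not change the data. The difficulty is that the new energy couples points that are too far apart. We remove these couplings by an infinite iteration, in which a quadratic term cancels the current error and rapid oscillation makes the next error smaller. This pattern is due to Nash [16], and we use super-exponentially growing frequencies as in [6]. Oscillations accumulating at the edge of a support also underlie Boman's example for weighted Radon transforms [1].

The second result is proved by removing one layer at a time, as in [5]. We also use the Liouville reduction of [2], the duality argument for density of [11], and a variant of the high-frequency testing of [4].

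Section 2 describes the model and the measurements. The invisible perturbations are constructed in Section 3. Uniqueness is proved for cubes in Section 4 and, in the restricted form above, for balls in Section 5. Section 6 lists the questions that remain.

## 2 Volume-constrained problems and their measurements

In this section we fix the setting and prove two elementary lemmas.

### 2.1 Notation

The set $Q\subset\mathbb R^n$ is nonempty, bounded, open and convex, with $Q=-Q$. We write $\|\cdot\|$ for the norm with unit ball $Q$, and $|\cdot|$ for the Euclidean norm. A *bond* is a pair $(x,y)$ with $\|x-y\|<1$. A *parameter* is a symmetric measurable function on $\mathbb R^n\times\mathbb R^n$ lying between two positive constants. Only its values on bonds enter (1.1). For a nonempty bounded open set $\Omega$ we put $\widetilde\Omega=\Omega+Q$ and $\Omega_{\mathcal I}=\widetilde\Omega\setminus\Omega$.

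The $L^2$ inner product is $(\cdot,\cdot)$, and $C^m$ is the Hölder space when $m$ is not an integer. For $\lambda\ge1$ we set

$$(h\otimes h')(x,y)=h(x)h'(y),\qquad h\odot h'=h\otimes h'+h'\otimes h,\qquad [h]_\lambda=\max_{0\le k\le n}\lambda^{-k}\|\nabla^kh\|_\infty .$$

The quantity $[h]_\lambda$ is nonincreasing in $\lambda$. By interpolation,

$$\|h\otimes h'\|_{C^m}\le C\lambda^m[h]_\lambda[h']_\lambda,\qquad 0\le m\le n.\tag{2.1}$$

### 2.2 The kernel

The exponent (1.3) comes from the decay of the Fourier transform of $1_Q$.

**Lemma 2.1.** *For every $\lambda\ge1$ there is $\xi$ with $\lambda\le|\xi|\le2\lambda$ and*

$$\int_{\mathbb R^n}|\widehat{1_Q}(\xi+\eta)|\,(1+|\eta|)^{-2n-1}d\eta\le C\lambda^{-\nu}.$$

*Proof.* The region $|\eta|>\lambda/(2\sqrt n)$ contributes at most $C\lambda^{-n-1}$, so we consider only the remaining $\eta$.

For a cube, use coordinates parallel to its edges and take $\xi=\lambda n^{-1/2}(1,\dots,1)$. Every coordinate of $\xi+\eta$ is then at least $\lambda/(2\sqrt n)$, so $|\widehat{1_Q}(\xi+\eta)|\le C\lambda^{-n}$.

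For general $Q$ we have $\|1_Q(\cdot+h)-1_Q\|_{L^2}^2\le C|h|$. Taking $h=e_j/(3\lambda)$, summing over $j$ and applying Plancherel's theorem gives

$$\int_{\lambda/2\le|\xi|\le3\lambda}|\widehat{1_Q}(\xi)|^2d\xi\le C\lambda^{-1}.$$

Hence the mean of $|\widehat{1_Q}(\xi+\eta)|$ over $\lambda\le|\xi|\le2\lambda$ is at most $C\lambda^{-(n+1)/2}$. Integrate in $\eta$ and choose $\xi$ where the integral does not exceed its mean. $\square$

### 2.3 Energy spaces and the Dirichlet-to-Neumann map

Define

$$B_\vartheta(u,v)=\int_{\widetilde\Omega}\int_{\widetilde\Omega}\vartheta\gamma\,\big(u(x)-u(y)\big)\big(v(x)-v(y)\big)\,dy\,dx .$$

Let $V$ consist of the $u\in L^2(\widetilde\Omega)$ with $B_\vartheta(u,u)<\infty$, and let $V_c$ consist of those that vanish on $\Omega_{\mathcal I}$. After extension by zero, $V_c$ is the space of functions in $H^s(\mathbb R^n)$ that vanish outside $\Omega$. By the nonlocal Poincaré inequality, $B_\vartheta(v,v)^{1/2}$ is equivalent to the $H^s$ norm on $V_c$ [10]. Thus, for $f\in L^2(\Omega)$ and $g\in V$, problem (1.2) has a unique weak solution, the *state*:

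$$u\in g+V_c,\qquad B_\vartheta(u,v)=(f,v)\quad\text{for all }v\in V_c.\tag{2.2}$$

If $u_g$ is the state with $f=0$, the Dirichlet-to-Neumann map is defined by

$$\langle\Lambda_\vartheta g,h\rangle=B_\vartheta(u_g,h),\qquad g,h\in V .$$

It depends only on the values of $g$ and $h$ on $\Omega_{\mathcal I}$. We call two parameters *twins* if they agree outside $\widetilde\Omega\times\widetilde\Omega$ and have the same Dirichlet-to-Neumann map.

The same double integral taken over $\mathbb R^n\times\mathbb R^n$ defines $A_\vartheta=-\mathcal L:H^s_{\rm loc}\to H^{-s}_{\rm loc}$. Off the diagonal, its kernel is $-2\vartheta\gamma$.

**Lemma 2.2.** *Let $\vartheta_1,\vartheta_2$ be twins and let $g\in H^s(\mathbb R^n)$. Let $u_i\in g+V_c$ be the corresponding states with $f=0$. Then $A_{\vartheta_1}u_1=A_{\vartheta_2}u_2$ in $\mathbb R^n$.*

*Proof.* Test with $h\in C_c^\infty(\mathbb R^n)$. The bonds in $\widetilde\Omega\times\widetilde\Omega$ contribute $\langle\Lambda_{\vartheta_i}g,h\rangle$. Every other bond has both endpoints outside $\Omega$, so the two states and the two parameters agree on it. $\square$

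## 3 Invisible perturbations

In this section $\vartheta$ is a $C^\infty$ parameter, $A=A_\vartheta$ and $B=B_\vartheta$. For an open set $U\subset\Omega$, the inaccessible region, define the open set of bonds

$$\mathcal B(U)=\{(x,y):\ \|x-y\|<1,\ \text{ and }x,y\in c+Q\text{ for some }c\in U\}.$$

### 3.1 Oscillating functions

We first construct functions $\psi$ for which $A\psi$ is small away from the support of $\psi$. Put $C_0=20n$.

**Lemma 3.1.** *Fix $0<\kappa<1/4$, and let $\lambda$ be sufficiently large. Suppose that $\lambda^{-\kappa}\le\rho\le1/8$, that $c+8\rho Q\subset\Omega$, and that at most $2\lambda^\kappa$ elements of $V_c$ are given. Then there is $\psi\in C_c^\infty(c+\rho Q)$, $B$-orthogonal to these elements, with $B(\psi,\psi)=1$ and $A\psi=F'+F''$, where*

$$F'\in C_c^\infty(c+4\rho Q),\qquad [F']_\lambda\le\lambda^{s+C_0\kappa},$$

$$F''\in C_c^\infty(c+(1+\rho)Q),\qquad [F'']_\lambda\le\lambda^{-s-\nu+C_0\kappa}.$$

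*Proof.* The constants below do not depend on $\lambda$, $\rho$, $c$ or the given elements. Let $\ell=\lambda^{-3\kappa}$. For large $\lambda$, the set $c+\rho Q$ contains more than $2\lambda^\kappa$ disjoint Euclidean balls of radius $\ell$, with centers $x_p$. Fix $\beta\in C_c^\infty(\{|x|<1\})$ equal to $1$ for $|x|\le1/2$. With $\xi$ from Lemma 2.1, put

$$\psi^0(x)=b(x)\cos(\xi\cdot x),\qquad b(x)=\sum_pb_p\,\beta\big((x-x_p)/\ell\big).$$

There are more coefficients than orthogonality conditions, so these conditions can be met with $\max_p|b_p|=1$. On one ball of radius $\ell/2$ we then have $\psi^0=\pm\cos(\xi\cdot x)$. Since $\lambda\ell$ is large, the pairs in this ball with $|x-y|\le1/\lambda$ give

$$B(\psi^0,\psi^0)\ge C^{-1}\lambda^{2s}\ell^n.\tag{3.1}$$

Next,

$$A\psi^0(x)=\int_Q\Big[\sum_\pm\vartheta(x,x\pm z)\big(\psi^0(x)-\psi^0(x\pm z)\big)\Big]\frac{dz}{|z|^{n+2s}} .$$

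The bracket is even in $z$ and vanishes at $z=0$. Its $x$-derivatives of order $k$ are therefore $O(\lambda^k\min\{1,\lambda^2|z|^2\})$. Thus $A\psi^0$ is smooth, is supported in $c+(1+\rho)Q$, and satisfies

$$[A\psi^0]_\lambda\le C\lambda^{2s}.\tag{3.2}$$

Let $\chi\in C_c^\infty(c+4\rho Q)$ be a rescaled fixed cutoff equal to $1$ on $c+2\rho Q$. Then

$$(1-\chi)A\psi^0(x)=-\operatorname{Re}\Big[e^{i\xi\cdot x}\int_Q\alpha(x,z)e^{i\xi\cdot z}dz\Big],$$

where

$$\alpha(x,z)=2(1-\chi(x))\,b(x+z)\,\vartheta(x,x+z)\,|z|^{-n-2s}.$$

On the support of $\alpha$ we have $\|z\|\ge\rho\ge\ell$. For $x\in c+2Q$, the derivatives of $\alpha$ of order $k$ are therefore $O(\ell^{-n-2-k})$. Its Fourier transform in $z$ satisfies

$$|\widehat\alpha(x,\eta)|\le C\ell^{-3n-3}(1+|\eta|)^{-2n-1}.$$

The integral over $Q$ equals $(2\pi)^{-n}\int\widehat\alpha(x,\eta)\widehat{1_Q}(\xi+\eta)\,d\eta$, and each $x$-derivative costs at most a factor $C\lambda$. Lemma 2.1 gives

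$$[(1-\chi)A\psi^0]_\lambda\le C\ell^{-3n-3}\lambda^{-\nu}.\tag{3.3}$$

Set $\psi=\psi^0/B(\psi^0,\psi^0)^{1/2}$, $F'=\chi A\psi$ and $F''=(1-\chi)A\psi$. The bounds follow from (3.1)–(3.3), because $3(3n+3+n/2)<C_0$. $\square$

### 3.2 The iteration

**Lemma 3.2.** *Let $0<m<\nu$, $0<r<1/4$ and $\epsilon>0$, and let $T\in C_c^\infty(\mathcal B(U))$ be symmetric. For all sufficiently small $|t|$ there are $B$-orthonormal functions $\psi_l\in C_c^\infty(U)$ and functions $\phi_l\in C_c^\infty(\widetilde\Omega)$, with $\int\phi_l=0$ and $\sum_l\|\phi_l\|_{L^2}^2<\epsilon$, such that*

$$\sum_l\big(A\psi_l\odot\phi_l+\phi_l\otimes\phi_l\big)=tT+S.\tag{3.4}$$

*The series converges uniformly, $\|S\|_{C^m}<\epsilon$, and $S$ vanishes outside*

$$\mathcal E=\{(x,y)\in\mathcal B(U):\ x\in U\ \text{ or }\ y\in U\ \text{ or }\ \|x-y\|<r\}.$$

*Proof.* **Choice of exponents.** Choose $\mu$ with $s+m<\mu<s+\nu$. Then choose $q>1$ and $0<\kappa<1/4$ with

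$$s+m+(2C_0+2)\kappa<\mu,\qquad 2\mu q+(2C_0+1)\kappa<s+\nu+\mu.\tag{3.5}$$

Put $\lambda_j=\lambda_0^{q^j}$ and $\delta_j=8^{-j}\delta_0$. We shall fix $\delta_0$ first, then take $\lambda_0$ large, and finally take $|t|$ small. A *term of level $j$* is a product $h\odot h'$ of smooth functions, together with a center $c$, such that:

- **(a)** $c+\delta_jQ\subset U$, and the supports of $h$ and $h'$ lie in $c+(1-\delta_j)Q$ and each have $\|\cdot\|$-diameter less than $r$;
- **(b)** $[h]_{\lambda_j}\le\lambda_j^{-\mu}$ and $[h']_{\lambda_j}\le\lambda_j^{-\mu}$.

We also fix a smooth partition of unity $\zeta_1,\dots,\zeta_N$ on the closure of $\widetilde\Omega$, with supports of $\|\cdot\|$-diameter less than $r$.

**Decomposition of $T$.** By compactness there is $\delta_0\in(0,1/4)$ and a cover of $\operatorname{supp}T$ by finitely many products of two open cubes, each pair of cubes satisfying the conditions in (a) at level $0$. Split $T$ by a subordinate partition of unity. Expand each piece in a real Fourier series on its product of cubes, multiply by cutoffs in $x$ and in $y$, and symmetrize. This gives

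$$-tT=\sum_{i\ge1}h_i\odot h_i',\qquad \|h_i\|_{C^n}+\|h_i'\|_{C^n}\le C_M|t|^{1/2}i^{-M}\quad\text{for every }M.\tag{3.6}$$

Each summand satisfies (a) at every level. Assign it to level $j$ if $\lambda_{j-1}^\kappa/2<i\le\lambda_j^\kappa/2$, where $\lambda_{-1}=0$. For $j\ge1$ and $|t|\le1$, condition (b) follows on taking $M\kappa>\mu q$ and $\lambda_0$ large. For $j=0$ it holds when $|t|$ is small.

**Cancellation of one term.** We treat the terms one at a time, level by level. We show inductively that there are at most $\lambda_j^\kappa$ terms of level $j$. For large $\lambda_0$ there are then at most $2\lambda_j^\kappa$ terms of level at most $j$, and also $\delta_{j+1}\ge\lambda_j^{-\kappa}$ for all $j$.

Consider a term of level $j$, and write $\lambda=\lambda_j$ and $\rho=\delta_j/8=\delta_{j+1}$. Lemma 3.1 supplies $\psi$, orthogonal to all the functions chosen before, with $A\psi=F'+F''$. Put

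$$\phi=h-h'+b,$$

where $b$ is a multiple of a rescaled fixed bump function in $c+\rho Q$, chosen so that $\int\phi=0$. Then $[b]_\lambda\le C\rho^{-n}\lambda^{-\mu}$, so $[b]_\lambda$ and $[\phi]_\lambda$ are at most $\lambda^{-\mu+C_0\kappa}$. Expanding $\phi\otimes\phi$ gives

$$h\odot h'+A\psi\odot\phi+\phi\otimes\phi=S'+F''\odot\phi,\tag{3.7}$$

where

$$S'=h\otimes h+h'\otimes h'+b\odot(h-h')+b\otimes b+F'\odot\phi .$$

The first two products in $S'$ live on bonds in $c+Q$ of length less than $r$. In the others, one endpoint lies in $c+4\rho Q\subset U$ and the other in $c+(1-8\rho)Q$. Hence $S'$ vanishes outside $\mathcal E$. By (2.1) and (3.5),

$$\|S'\|_{C^m}\le C\lambda^{m+s-\mu+2C_0\kappa}\le C\lambda^{-2\kappa}.\tag{3.8}$$

**The new error.** Write

$$F''\odot\phi=\sum_{p,p'}(\zeta_pF'')\odot(\zeta_{p'}\phi).$$

We claim that each nonzero summand is a term of level $j+1$. Pick $x_p\in\operatorname{supp}(\zeta_pF'')$ and move the center to

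$$c'=c+4\rho(x_p-c).$$

Then $\|c'-c\|<5\rho$, so $c'+\rho Q\subset U$. For $x\in\operatorname{supp}(\zeta_pF'')$ and $y\in\operatorname{supp}\phi$,

$$\|x-c'\|\le(1-4\rho)\|x-c\|+4\rho\|x-x_p\|<1-2\rho,\qquad \|y-c'\|<1-3\rho .$$

This proves (a). By (3.5), for large $\lambda_0$,

$$[\zeta_pF'']_\lambda\,[\zeta_{p'}\phi]_\lambda\le C\lambda^{-s-\nu-\mu+2C_0\kappa}\le\lambda_{j+1}^{-2\mu}.$$

Multiplying one factor by a constant and the other by its reciprocal gives (b). The number of terms of level $j+1$ is at most $N^2\lambda_j^\kappa+\lambda_{j+1}^\kappa/2$. For large $\lambda_0$ this is at most $\lambda_{j+1}^\kappa$, which closes the induction.

**Convergence.** Sum (3.7) over all terms of level at most $J$. The new errors cancel against the left sides at the next level. The only ones left are those of level $J+1$, whose sum is bounded by $2\lambda_{J+1}^{\kappa-2\mu}$. By (3.5), the sup norms of the level $j$ summands in (3.4) add up to at most $C\lambda_j^{-\kappa}$.

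Letting $J\to\infty$ and using (3.6), we obtain (3.4) with $S=\sum S'$. Finally, (3.5) and (3.8) give

$$\|S\|_{C^m}+\sum_l\|\phi_l\|_{L^2}^2\le C\sum_j\lambda_j^{-\kappa},$$

which is less than $\epsilon$ for large $\lambda_0$. $\square$

### 3.3 Existence of twins

We can now prove the first main result.

**Theorem 3.1.** *Let $\vartheta$ be a $C^\infty$ parameter and let $U\subset\Omega$ be open. Let $0<m<\nu$, $r>0$ and $\epsilon>0$, and let $\sigma\in C_c^\infty(\mathcal B(U))$ be symmetric. For all sufficiently small $|t|$, the parameter $\vartheta$ has a twin $\widetilde\vartheta$ with the following properties.*

1. *$\|\widetilde\vartheta-\vartheta\|_{C^m(\mathbb R^{2n})}<\epsilon$, and $\widetilde\vartheta=\vartheta$ outside $\mathcal B(U)$.*
2. *$\widetilde\vartheta(x,y)=\vartheta(x,y)+t\sigma(x,y)$ whenever $x,y\notin U$ and $\|x-y\|\ge r$.*
3. *For every $g\in V$ and every $f\in L^2(\Omega)$ that vanishes on $U$, the states for $\vartheta$ and $\widetilde\vartheta$ coincide outside $U$.*

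*Proof.* We may assume $r<1/4$. Let $\chi$ be smooth and even, zero near the origin and equal to $1$ for $\|z\|\ge r$. Apply Lemma 3.2, with a sufficiently small tolerance, to

$$T=-2\sigma(x,y)\chi(x-y)|x-y|^{-n-2s}.$$

Let $K=tT+S$ and define

$$\widetilde\vartheta(x,y)=\vartheta(x,y)-\tfrac12|x-y|^{n+2s}K(x,y).$$

The function $|z|^{n+2s}$ is of class $C^n$. Hence $\widetilde\vartheta$ is a parameter and satisfies 1 and 2.

Since $\int\phi_l=0$ and $\int A\psi_l=0$, identity (3.4) gives $\int K(x,y)\,dy=0$. Moreover, $K$ is symmetric and vanishes outside $\mathcal B(U)$. Therefore

$$B_{\widetilde\vartheta}(u,v)=B(u,v)+\iint K(x,y)u(x)v(y)\,dy\,dx,\qquad u,v\in V .$$

Define $Xu=\sum_l(\phi_l,u)\psi_l$. By orthonormality the series converges in $V_c$, and

$$B(Xu,Xu)\le\|u\|_{L^2}^2\sum_l\|\phi_l\|_{L^2}^2 .$$

Thus $I+X$ is a bijection of $V_c$ when the tolerance is small. Also, $Xu$ vanishes outside $U$. Using $B(\psi_l,v)=(A\psi_l,v)$, orthonormality and (3.4), we find

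$$B_{\widetilde\vartheta}(u,v)=B(u+Xu,\,v+Xv),\qquad u,v\in V.\tag{3.9}$$

Let $\widetilde u$ be the state for $\widetilde\vartheta$ with data $(f,g)$ as in 3, and put $u=\widetilde u+X\widetilde u$. For $v\in V_c$,

$$B(u,v+Xv)=(f,v)=(f,v+Xv).$$

Hence $u$ is the state for $\vartheta$, which proves 3. If $f=0$ and $h\in V$, then (3.9) gives

$$B_{\widetilde\vartheta}(\widetilde u,h)=B(u,h)+B(u,Xh)=B(u,h).$$

Thus $\Lambda_{\widetilde\vartheta}=\Lambda_\vartheta$. $\square$

**Corollary 3.1.** *Let $\vartheta$ be a $C^\infty$ parameter and let $0<m<\nu$. In particular, $m=1$ is allowed.*

1. *For every ball $U_0\subset\Omega$ there are twins, arbitrarily close to $\vartheta$ in $C^m$, that differ from $\vartheta$ on bonds and satisfy property 3 above with $U_0$ in place of $U$.*
2. *Let $\sigma$ be smooth, symmetric and compactly supported in the set of bonds with an endpoint in $\Omega$, and let $\epsilon>0$. For all sufficiently small $|t|$, some $C^m$ twin of $\vartheta$ equals $\vartheta+t\sigma$ outside a set of measure less than $\epsilon$.*

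*Proof.* For 1, take a small ball $U\subset U_0$ and a small $r$. Choose $\sigma$ nonzero at a bond of length greater than $r$ with both endpoints outside $U$.

For 2, take $r$ small and $U$ open, dense in $\Omega$ and of small measure. If $(x,y)$ is a bond with $x\in\Omega$, then $(x+Q)\cap(y+Q)$ is a neighborhood of $x$ and therefore meets $U$. Hence $\operatorname{supp}\sigma\subset\mathcal B(U)$, and Theorem 3.1 applies. $\square$

The admissible set of [7] is defined by bounds on $\vartheta$ and on its $W^{1,\infty}$ norm. If a smooth parameter satisfies these bounds strictly, its nearby twins are admissible. Consequently it is not an isolated minimizer of any cost functional built only from the Dirichlet-to-Neumann map and from sources and observations that avoid a fixed ball.

## 4 Identification for cubic neighborhoods

In this section $Q$ is a cube. After a rotation and a dilation, $Q=(-1,1)^n$. We call a parameter *regular* if, for some $\delta\in(0,1/4)$, it agrees with a function in $W^{n,\infty}(\mathbb R^{2n})$ on the bonds satisfying

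$$\|x-y\|<2\delta\qquad\text{or}\qquad\|x-y\|>1-2\delta .$$

Every parameter in $W^{n,\infty}(\mathbb R^{2n})$ is regular.

Let $\vartheta_1,\vartheta_2$ be regular twins, with a common $\delta$. We write $x=(x_1,x')$ and allow complex-valued functions. Four lemmas precede the uniqueness theorem.

### 4.1 Reduction to a bounded perturbation

Put

$$a_i(x)=\vartheta_i(x,x)^{1/2},\qquad\theta_i=\frac{\vartheta_i}{a_i\otimes a_i},\qquad k_i=2\theta_i\gamma,\qquad H_i=a_i^{-1}A_{\vartheta_i}a_i^{-1}.$$

Then $a_i\in W^{n,\infty}$, $H_ia_i=0$, and $a_1=a_2$ outside the closure of $\widetilde\Omega$. The function $\theta_i-1$ is symmetric, vanishes on the diagonal and is $C^{1,1}$ near it. Hence $|\theta_i-1|\le C|x-y|^2$. Expanding the products gives

$$H_i=A_{\theta_i}+q_i,\qquad q_i(x)=\frac1{a_i(x)}\,\mathrm{p.v.}\!\int k_i(x,y)\big(a_i(y)-a_i(x)\big)dy .$$

The function $q_i$ is bounded because $a_i\in C^{1,1}$. It follows that

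$$H_i=c_0(-\Delta)^s+W_i,\tag{4.1}$$

where $c_0=c_0(n,s)>0$ and $W_i$ is bounded on $L^2(\mathbb R^n)$.

The operator $E=H_2-H_1$ is therefore bounded and self-adjoint on $L^2$. It is the sum of a multiplication operator and the integral operator with kernel $k_1-k_2$. Choose an open cube $D$, parallel to $Q$ and containing the closure of $\widetilde\Omega$, such that $E=1_DE1_D$.

Let $O=D+2Q$, and let $V_O$ be the space of functions in $H^s(\mathbb R^n)$ that vanish outside $O$. The form of $H_i$ is coercive on $V_O$. Denote by $G_i:H^{-s}\to V_O$ the solution operator of $H_iu=f$ in $O$. It is compact and self-adjoint on $L^2$. Let

$$\mathcal S_i=\{u\in H^s(\mathbb R^n):\ \langle H_iu,v\rangle=0\ \text{ for all }v\in V_O\}.$$

For a function $g$ we write $g_\lambda=e^{i\lambda x_2}g$.

**Lemma 4.1.**

1. *If $f\in L^2$ is orthogonal to $\mathcal S_i$, then $H_iG_if=f$ in all of $\mathbb R^n$.*
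2. *$(Eu_1,u_2)=0$ for all $u_1\in\mathcal S_1$ and $u_2\in\mathcal S_2$.*
3. *If $g\in C_c^\infty(O)$, then $c_0\lambda^{2s}G_ig_\lambda-g_\lambda\to0$ in $L^2$ as $\lambda\to\infty$.*

*Proof.* For 1, write any $w\in H^s$ as $u+v$, with $v=G_iH_iw\in V_O$ and $u\in\mathcal S_i$. Then

$$\langle H_iG_if,w\rangle=\langle H_iG_if,v\rangle=(f,v)=(f,w).$$

For 2, the function $u_1/a_1$ is a state for $\vartheta_1$ with zero source. Let $\widetilde u$ be the state for $\vartheta_2$ with the same data. By Lemma 2.2,

$$A_{\vartheta_2}\widetilde u=a_1H_1u_1 .$$

The right side vanishes in $O$, and $a_1-a_2$ has compact support in $O$. Thus $H_2(a_2\widetilde u)=H_1u_1$. The function $\psi=u_1-a_2\widetilde u$ belongs to $V_O$ and satisfies $H_2\psi=Eu_1$. Testing with $u_2$ proves 2.

For 3, let $r_\lambda=((-\Delta)^s-\lambda^{2s})g_\lambda$. For $|\xi|\le\lambda/2$ we have

$$\big||\xi+\lambda e_2|^{2s}-\lambda^{2s}\big|\le C\lambda^{2s-1}|\xi| .$$

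Since $\widehat g$ decays rapidly, $\|r_\lambda\|_{H^{-s}}=O(\lambda^{s-1})$. By (4.1),

$$g_\lambda=c_0\lambda^{2s}G_ig_\lambda+c_0G_ir_\lambda+G_iW_ig_\lambda .$$

The last term tends to zero because $g_\lambda\rightharpoonup0$ in $L^2$ and $G_i$ is compact. $\square$

### 4.2 The operator associated with a face

We write $y>x$ if $y_j>x_j$ for all $j$, and set

$$\Pi=\{-\delta<x_1<0\},\qquad\mathbf 1=(1,\dots,1),\qquad\partial=(-1)^n\partial_1\cdots\partial_n .$$

For functions on $\Pi$ and $x\in\Pi$, define

$$\mathcal F_if(x)=\int_\Pi k_i(x+\mathbf 1,y)f(y)\,dy,\qquad Jf(x)=\int_{y\in\Pi,\ y>x}f(y)\,dy .$$

Then $\partial Jf=f$. If $\psi\in H^s$ vanishes for $x_1>0$, then

$$H_i\psi(\cdot+\mathbf 1)=-\mathcal F_i\psi\quad\text{on }\Pi.\tag{4.2}$$

Call an operator *causal* if, for every $a\in[-\infty,\infty)^n$, it preserves the property of vanishing on $\{x>a\}$. For $\tau>0$, both $J$ and $\mathcal F_i$ are causal and bounded on

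$$\mathcal H=L^2\big(\Pi,\ e^{2\tau(x_1+\dots+x_n)}dx\big).$$

**Lemma 4.2.**

1. *For large $\tau$ we have $\mathcal F_i=JM_i=M_i'J$, where $M_i$, $M_i'$ and their inverses are bounded and causal on $\mathcal H$.*
2. *If $\psi\in H^s$ has compact support and $H_i\psi=0$ for $x_1>c+1$, then $\psi=0$ for $x_1>c$. The same holds with $-x_1$ in place of $x_1$.*

*Proof.* The integral defining $\mathcal F_if(x)$ extends over $x_1<y_1<0$ and $x_j<y_j<x_j+2$ for $j\ge2$. All the bonds involved have length greater than $1-\delta$. On this region the kernel is therefore the restriction of a function $k(x,y)$ in $W^{n,\infty}$, with $k(x,x)$ bounded away from zero.

In each variable $x_j$, $j\ge2$, we use the one-dimensional identities

$$-\partial_x\int_x^{x+2}kf\,dy=k(x,x)f(x)-k(x,x+2)f(x+2)-\int_x^{x+2}(\partial_xk)f\,dy,\tag{4.3}$$

$$-\int_x^{x+2}k\,\partial_y\Psi\,dy=k(x,x)\Psi(x)-k(x,x+2)\Psi(x+2)+\int_x^{x+2}(\partial_yk)\Psi\,dy.\tag{4.4}$$

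In the first variable they hold with upper limit $0$ and without the middle term, provided $\Psi$ vanishes at $y_1=0$.

For $f\in C_c^\infty(\Pi)$, applying (4.3) in every variable computes $M_if:=\partial\mathcal F_if$. Applying (4.4) with $\Psi=Jf$ gives $\mathcal F_if=M_i'Jf$. In both cases the result is multiplication by $k(x,x)$ plus finitely many other terms. Each of these contains, in at least one variable, a shift by $2$ or an integration over $y_j>x_j$.

The number of derivatives on $k$ equals the number of integrations. Thus derivatives of order $n$ are never restricted to a lower-dimensional set, and all coefficients are bounded. On $\mathcal H$, a shift has norm $e^{-2\tau}$ and an integration has norm at most $1/\tau$. For large $\tau$, Neumann series give bounded causal inverses. The factorizations extend to $\mathcal H$ by density, which proves 1.

For 2, suppose $\psi\ne0$, and translate so that the maximum of $x_1$ on its support is $0$. If $c<0$, then (4.2) gives $\mathcal F_i\psi=0$ on $\Pi\cap\{x_1>c\}$. Hence $\psi=M_i^{-1}\partial\mathcal F_i\psi$ vanishes there, a contradiction. The last assertion follows by reflection. $\square$

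### 4.3 The outermost layer

Suppose that $E\ne0$. After a translation, the smallest $c$ for which $E=1_{\{x_1<c\}}E$ is $c=1$. By symmetry, also $E=E1_{\{x_1<1\}}$. The values of $Eu$ on $\{x_1>1-\delta\}$ then depend only on the restriction of $u$ to

$$\Sigma=D\cap\{-\delta<x_1<1\}.$$

**Lemma 4.3.** *There are bounded operators $Z_i:L^2(\mathbb R^n)\to L^2(\Pi\cap O)$, $i=1,2$, with $Z_i=Z_i1_\Sigma$, such that:*

1. *$Z_i$ commutes with multiplication by bounded functions of $x'$.*
2. *If $u=0$ for $x_1>c$, then $Z_iu=0$ for $x_1>c$.*
3. *If $\psi\in H^s$ has compact support and $H_i\psi=Eu$ for $x_1>1-\delta$, then $\psi=Z_iu$ on $\Pi$.*
4. *$Eu(\cdot+\mathbf 1)=-\mathcal F_iZ_iu$ on $\Pi$ for every $u\in L^2$.*

*Proof.* **Density.** The restrictions to $\Sigma$ of either space $\mathcal S_j$ are dense in $L^2(\Sigma)$. Indeed, if $f\in L^2(\Sigma)$ is orthogonal to $\mathcal S_j$, then $H_jG_jf=f$ by Lemma 4.1. By Lemma 4.2, $G_jf$ vanishes both for $x_1>0$ and for $x_1<1-\delta$. Thus $f=0$.

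**Locality in $x'$.** Fix $i$, and define a continuous map from $L^2$ to distributions on $\Pi$ by

$$Z^+u=-\partial\,(M_i')^{-1}\big[Eu(\cdot+\mathbf 1)\big].$$

It depends only on $u|_\Sigma$. It has property 3, because such a $\psi$ vanishes for $x_1>0$ by Lemma 4.2, and then (4.2) applies. If $u$ vanishes for $x_j>c$, then $Eu$ vanishes for $x_j>c+1$. By causality, $Z^+u$ vanishes for $x_j>c$. For $j=1$ this is property 2.

Repeat the construction after the reflection $x'\mapsto-x'$. This gives a second map $Z^-$ with property 3. For $j\ge2$, it preserves vanishing on $\{x_j<c\}$.

If $u\in\mathcal S_{3-i}$, then $H_iG_iEu=Eu$ by Lemma 4.1. Hence

$$Z^+u=G_iEu=Z^-u\quad\text{on }\Pi.\tag{4.5}$$

By density, $Z^+=Z^-$. Call this map $Z_i$. If $u$ is supported in $\mathbb R\times R$, for a closed coordinate cube $R\subset\mathbb R^{n-1}$, then so is $Z_iu$.

**Boundedness.** By splitting $u$ into finitely many pieces, we may assume that it vanishes outside $\Sigma\cap(\mathbb R\times R)$, where $R=\prod_{j\ge2}[b_j,b_j+\delta]$. Let

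$$\Gamma=\{x_1>-\delta,\ \ x_j>b_j-\delta\text{ for }j\ge2\}.$$

For $x\in\Gamma$, every bond joining $x+\mathbf 1$ to $\operatorname{supp}u$ has length greater than $1-2\delta$. Hence

$$Eu(x+\mathbf 1)=\int_{y>x}\widetilde k(x,y)u(y)\,dy,\qquad x\in\Gamma,$$

with $\widetilde k\in W^{n,\infty}$. Differentiating as in (4.3), we see that $f=\partial[Eu(\cdot+\mathbf 1)]$ satisfies $\|f\|_{L^2(\Gamma)}\le C\|u\|_{L^2}$. Its support lies in a fixed bounded set, and it vanishes for $x_1>0$.

Extend $f$ by zero outside $\Gamma$. On $\Gamma\cap\Pi$ we have

$$Eu(\cdot+\mathbf 1)=Jf=M_i'JM_i^{-1}f .$$

By causality, $Z_iu=-M_i^{-1}f$ on $\Gamma\cap\Pi$. The support of $Z_iu$ lies in the bounded subset $(-\delta,0)\times R$ of this open set. Thus $\|Z_iu\|_{L^2}\le C\|u\|_{L^2}$.

The support property now shows that $Z_i$ commutes with the indicators of cubes in $x'$, and hence with all bounded functions of $x'$. It also shows that $Z_iu$ vanishes outside $O$. Property 4 holds on $\mathcal S_{3-i}$ by (4.2) and (4.5), and in general by density. $\square$

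**Lemma 4.4.** *$Z_1=Z_2=0$.*

*Proof.* Let $h\in C_c^\infty(\Pi\cap O)$. By (4.5), the function

$$f^\lambda=EG_2h_\lambda-Z_2^*h_\lambda$$

is orthogonal to $\mathcal S_1$. Therefore $\phi^\lambda=G_1f^\lambda$ satisfies $H_1\phi^\lambda=f^\lambda$ in $\mathbb R^n$. Since $f^\lambda$ vanishes for $x_1>1$, Lemma 4.2 shows that $\phi^\lambda$ vanishes for $x_1>0$.

By compactness, $EG_2h_\lambda\to0$ in $L^2$. By Lemma 4.3(1), $Z_2^*h_\lambda=(Z_2^*h)_\lambda$. For $g\in C_c^\infty(O)$, Lemma 4.1(3) therefore gives

$$c_0\lambda^{2s}(\phi^\lambda,g_\lambda)=(f^\lambda,\,c_0\lambda^{2s}G_1g_\lambda)\longrightarrow-(Z_2^*h,g).\tag{4.6}$$

If $g$ is supported in $\{x_1>0\}$, the left side is zero. Thus $Z_2^*h$ vanishes for $x_1>0$, which means that $Z_2=Z_21_{\Pi\cap O}$. Exchanging the two parameters gives $Z_1=Z_11_{\Pi\cap O}$.

It follows that $H_1\phi^\lambda=EG_2h_\lambda$ for $x_1>1-\delta$. By Lemma 4.3(3), $\phi^\lambda=Z_1G_2h_\lambda$ on $\Pi$. For $g\in C_c^\infty(\Pi\cap O)$, Lemma 4.1(3) now gives

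$$c_0\lambda^{2s}(\phi^\lambda,g_\lambda)\longrightarrow(Z_1h,g).$$

Comparison with (4.6) yields $Z_1=-Z_2^*$ on $L^2(\Pi\cap O)$.

By Lemma 4.3(2), both $Z_2$ and $Z_2^*$ preserve the subspace of functions that vanish for $x_1>c$. Hence $Z_2$ commutes with $1_{\{x_1>c\}}$ for every $c$. Together with Lemma 4.3(1), this shows that $Z_2$ commutes with all multiplication operators. It is therefore multiplication by a function $z$, which is real, and $Z_1$ is multiplication by $-z$.

Finally, $H_ia_i=0$ gives

$$E(1_Oa_1)=H_2(a_1-a_2),\qquad E(1_Oa_2)=H_1(a_1-a_2).$$

The function $a_1-a_2$ has compact support, so Lemma 4.3(3) gives $za_1=a_1-a_2=-za_2$ on $\Pi\cap O$. Since $a_1+a_2>0$, we have $z=0$. $\square$

### 4.4 Uniqueness

**Theorem 4.1.** *Let $n\ge2$, let $Q$ be a cube, and let $\Omega$ be any bounded open set. Suppose that two regular parameters agree outside $\widetilde\Omega\times\widetilde\Omega$ and have the same Dirichlet-to-Neumann map. Then they agree on almost every bond.*

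*Proof.* If $E\ne0$, Lemma 4.4 and Lemma 4.3(4) show that $Eu=0$ for $x_1>1-\delta$ and all $u$. This contradicts the minimality of $c=1$ in Section 4.3. Hence $E=0$, and so $k_1=k_2$. Moreover, $H_1(a_1-a_2)=0$, and Lemma 4.2(2) gives $a_1=a_2$. Thus $\vartheta_1\gamma=\vartheta_2\gamma$ almost everywhere. $\square$

## 5 Sharpness for Euclidean neighborhoods

In this section $Q$ is the Euclidean unit ball, so $\nu=(n+1)/2$. The domain is $\Omega=\{|x|<r\}$ with $0<r\le10^{-4}$. Let $A_1$ be the operator with parameter $1$. It is convolution with a distribution whose support is $\overline Q$.

We use two classical facts.

The first is the theorem of supports [12, Theorem 4.3.3]. For compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the two supports. For a unit vector $\omega$ and a distribution $w$ supported in $\overline\Omega$, it implies

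$$A_1w=0\ \text{ on }\{x\cdot\omega>c\}\ \text{ for some }c<1-r\quad\Longrightarrow\quad w=0.\tag{5.1}$$

The second follows from the method of stationary phase [12, Section 7.7]. For $\alpha\in C_c^\infty(\mathbb R^n)$, uniformly in $|\theta|=1$,

$$\widehat{\alpha1_Q}(\lambda\theta)=\lambda^{-\nu}\big(c_ne^{-i\lambda}\alpha(\theta)+\overline{c_n}e^{i\lambda}\alpha(-\theta)\big)+O(\lambda^{-\nu-1}),\qquad c_n\ne0.\tag{5.2}$$

The decay is rapid near any direction $\theta$ such that $\alpha$ vanishes near both $\theta$ and $-\theta$.

For a unit vector $\omega$ define

$$Y=\{|x|>0.9\},\qquad Y_\omega=\{x\in Y:\ x\cdot\omega<|x|/4\},\qquad C_\omega=\{x\cdot\omega>1-2r,\ |x|<1+2r\}.$$

The cap $C_\omega$ lies within distance $0.03$ of $\omega$, and its distance from $Y_\omega$ exceeds $1$. In (5.1) it is enough to assume that $A_1w=0$ on $C_\omega$. Let $\chi\in C_c^\infty(Y_\omega)$ equal $1$ within distance $0.09$ of the hemisphere $\{|\theta|=1,\ \theta\cdot\omega\le0\}$.

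**Lemma 5.1.** *The operator $K_1=\chi A_1:L^2(\Omega)\to H^\nu(\mathbb R^n)$ is bounded and has a bounded left inverse.*

*Proof.* On $Y$ we have $A_1w=-k*w$, where $k$ is $2|z|^{-n-2s}1_Q(z)$ multiplied by a smooth cutoff that removes the origin. Boundedness follows from (5.2). Injectivity follows from (5.1), because $\chi=1$ on $C_{-\omega}$.

Fix $\theta$ in the hemisphere. Choose smooth cutoffs $\eta,\chi_\theta,\eta'$ supported within distances $0.05$, $0.08$, $0.2$ of $\theta$, and equal to $1$ within distances $0.02$, $0.06$, $0.1$, respectively. Then

$$-\chi_\theta K_1w=(\eta k)*w+\chi_\theta\big[((\eta'-\eta)k)*w\big].$$

In a small double cone around $\pm\theta$, we have $|\widehat{\eta k}(\xi)|\ge C^{-1}|\xi|^{-\nu}$ for large $|\xi|$, while the transform of $(\eta'-\eta)k$ decays rapidly. Also $|\widehat w|\le C\|w\|_{L^2}$, and multiplication by $\chi_\theta$ preserves rapid decay in a smaller cone. For large $\xi$ in that cone,

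$$|\widehat w(\xi)|\le C|\xi|^\nu\big|\widehat{\chi_\theta K_1w}(\xi)\big|+C|\xi|^{-n}\|w\|_{L^2}.$$

Finitely many of these double cones cover all directions. Squaring and integrating over $|\xi|>R$, with $R$ large, gives

$$\|w\|_{L^2}\le C\|K_1w\|_{H^\nu}+C\|\widehat w\|_{L^2(|\xi|<R)} .$$

The last term is the norm of a compact operator applied to $w$. Hence $K_1$ has closed range. Being injective, it has a bounded left inverse. $\square$

**Theorem 5.1.** *Let $n\ge2$, let $Q$ be the Euclidean unit ball, and let $\Omega$ be a ball of radius at most $10^{-4}$. Let $1+\sigma$ be a twin of the constant parameter $1$. Suppose that $\sigma\in C^m(\mathbb R^{2n})$ for some $m>(n+1)/2$, and that $\sigma=0$ for $|x-y|\ge1$. Then $\sigma=0$.*

*Proof.* Let $A_2=A_{1+\sigma}$ and $E=A_2-A_1$. For $g\in C_c^\infty(\mathbb R^n\setminus\overline\Omega)$, write the two states with zero source as $g+w_i$, with $w_i\in V_c$. By Lemma 2.2,

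$$A_1(w_1-w_2)=Eg+Ew_2.\tag{5.3}$$

**Density.** Fix $\omega$. As $g$ ranges over $C_c^\infty(C_\omega)$, the functions $w_1$ are dense in $L^2(\Omega)$. Indeed, let $f$ be orthogonal to them, and let $\phi\in V_c$ solve $A_1\phi=f$ in $\Omega$. Then $\langle A_1\phi,g\rangle=-(f,w_1)=0$. So $A_1\phi=0$ on $C_\omega$, which gives $\phi=0$ and $f=0$.

**A Fredholm argument.** Let $K_2=\chi A_2$. The difference $K_2-K_1$ maps $L^2(\Omega)$ boundedly into the $C^m$ functions supported in $\operatorname{supp}\chi$. Since $m>\nu$, it is compact into $H^\nu$. If $L$ is a left inverse of $K_1$, then $P=LK_2$ is a compact perturbation of the identity on $L^2(\Omega)$.

For $g\in C_c^\infty(C_\omega)$ we have $Eg=0$ on $Y_\omega$. By (5.3), $A_1w_1=A_2w_2$ there, so $w_1=Pw_2$. Thus $P$ has dense range, and it is invertible by the Fredholm alternative. The functions $w_2$ are then dense as well. By continuity,

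$$A_1Pw=A_2w\quad\text{on }Y_\omega,\qquad w\in L^2(\Omega).\tag{5.4}$$

For $\omega'$ near $\omega$, both $Y_\omega$ and $Y_{\omega'}$ contain $C_{-\omega}$, so the corresponding operators $P$ agree. The unit sphere is connected. Hence $P$ does not depend on $\omega$, and (5.4) holds on all of $Y$.

**Identification of $P$.** Suppose that $w$ is supported in a closed ball $R\subset\Omega$. By (5.4), $A_1Pw$ is supported in $R+\overline Q$. By the theorem of supports, $Pw$ is supported in $R$. By Vitali's covering theorem, $P$ preserves the $L^2$ space of every open subset of $\Omega$. It is therefore multiplication by a function $p$.

Comparing kernels in (5.4) gives $p(y)=1+\sigma(x,y)$ for almost every bond with $x\in Y$ and $y\in\Omega$. Letting $|x-y|\to1$ gives $p=1$. Thus

$$Ew=0\quad\text{on }Y,\qquad w\in L^2(\Omega).\tag{5.5}$$

**The remaining bonds.** Call a test function *elementary* if it is supported either in $\Omega$ or in a closed ball disjoint from $\overline\Omega$. If $v$ is elementary, then $Ev$ vanishes on some half-space $\{x\cdot\omega>c\}$ with $0.9<c<1-r$. In the first case this follows from (5.5). In the second, take $\omega$ opposite to the center of the ball.

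For elementary $g$ supported outside $\overline\Omega$, equations (5.3), (5.5) and (5.1) give $w_1=w_2$. Hence $E(g+w_1)=0$. By linearity this holds for all $g\in C_c^\infty(\mathbb R^n\setminus\overline\Omega)$.

Now let $v$ be elementary, and let $\phi\in V_c$ solve $A_1\phi=Ev$ in $\Omega$. For all such $g$,

$$\langle A_1\phi,g\rangle=-\langle A_1\phi,w_1\rangle=-\langle Ev,w_1\rangle=\langle Ev,g\rangle .$$

Thus $A_1\phi=Ev$ off $\partial\Omega$, and (5.1) gives $\phi=0$. So $Ev=0$ off $\partial\Omega$ for every elementary $v$. Off the diagonal, the kernel of $E$ is $-2\sigma\gamma$. By continuity, $\sigma=0$. $\square$

The perturbations of Theorem 3.1 vanish for $|x-y|\ge1$. For the Euclidean ball, that theorem therefore becomes false if any $m>(n+1)/2$ is allowed.

## 6 Conclusions

For the kernels (1.1) and $n\ge2$, a $W^{1,\infty}$ bound gives the compactness needed for an optimal control formulation, but it does not make a two-point parameter identifiable. Once sources and observations avoid a single ball, every smooth parameter is indistinguishable from others arbitrarily close to it. For cubic neighborhoods the required regularity is determined exactly on the Hölder scale. Uniqueness from the Dirichlet-to-Neumann map fails in $C^{n-1,\alpha}$ for every $\alpha<1$ and holds in $C^{n-1,1}$. Discontinuities at intermediate bond lengths do not affect this uniqueness.

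Several questions remain. For Euclidean neighborhoods, our uniqueness result covers only the constant parameter on a small ball; large domains and the endpoint $m=(n+1)/2$ are not treated. We have not proved a stability estimate in Theorem 4.1, which would be needed for convergence rates of numerical reconstructions. Finally, the twins of Section 3 are not constructed in the midpoint form $\vartheta((x+y)/2)$ used in the numerical tests of [7], so they do not decide identifiability within that smaller class.
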